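# Herding under random actions and bounded confidence can be uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents average the random binary actions of their neighbors, a strongly connected society herds, and the probability of each herd is given by a weighted mean of the initial beliefs. We show that no algorithm can replace this formula once agents ignore observations that are too far from their beliefs. For every step size and confidence threshold in $(0,1)$ we construct a finite, strongly connected, weighted directed network that, from suitable initial beliefs, runs a universal computer with arbitrarily small total probability of error. It still does so when the weights of its edges, the step sizes and the thresholds are slightly perturbed. For all rational parameters in this open set, and for every rational vector of initial beliefs strictly between $0$ and $1$, the probability of herding is an uncomputable number, equivalent to the halting problem. For an open set of initial beliefs, the beliefs fail to converge in distribution.

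---

An agent who is almost certain of her choice still dissents once in a long while. The time between her dissents reveals how certain she is, however small her remaining doubt may be. Bounded confidence allows her to keep that doubt unchanged until the right neighbor speaks. In this work we show that these two effects give a finite society an unbounded memory that it can read and write.

The study of herding goes back to the informational cascades of Bikhchandani, Hirshleifer and Welch [3]. Leshem and Scaglione [1] found the same phenomenon in a model with continuous opinions and discrete actions [5], in which the averaging rule of DeGroot [4] is applied to random actions. On a strongly connected network all agents end up with the same action. This action is $1$ with probability $\boldsymbol\pi^T\mathbf x(0)$, where $\boldsymbol\pi$ is the stationary distribution of the weight matrix. A complete proof of convergence was given by Abrahamsson, Danev and Larsson [2].

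Leshem and Scaglione also introduced an action-based version of the Hegselmann–Krause (HK) model [6]. They asserted that its beliefs need not converge in distribution, and that predicting it is intractable even when the initial conditions are known. To our knowledge neither assertion has been proved. The example offered for the first one does converge in distribution (Section 4).

More is known about deterministic dynamics. The classical HK model freezes in polynomial time [7], whereas its heterogeneous bounded influence variant need not converge [8]. Chazelle [10] showed that general diffusive influence systems can simulate Turing machines. He also showed that this requires fine tuning: under his agreement and timeout rules, a small random shift of the thresholds makes them asymptotically periodic almost surely. This fits the view, put forward by Moore [11] and by Braverman, Grigo and Rojas [12], that uncomputable behavior in finite dimension is fragile. For Bayesian agents on networks, computing the actions is PSPACE-hard [9].

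Our main result proves both assertions of [1] in a strong form. There is one finite network on which the herding probability is uncomputable for *every* rational interior initial state and *all* rational parameters in an open set. The network is directed, very large and built for the purpose. The robustness concerns the parameters on this fixed graph. We make no claim about adding edges, or about adding external noise as in [12].

Several ideas are borrowed. We simulate Minsky's two-counter machines [13]. Numbers are compared by contests between rare events, as in Freivalds [14], and written with the approximate counter of Morris [15]. Errors are made summable by slowing the computation down, as Soloveichik, Cook, Winfree and Bruck [16] did for chemical reaction networks with unbounded molecule counts.

## 1. Herding under bounded confidence in actions

There are $N$ agents with beliefs $x_n(t)\in[0,1]$. Given the past, the actions $a_n(t)$ are independent Bernoulli variables with means $x_n(t)$. For a stochastic matrix $\mathbf W$, agent $n$ observes $m_n(t)=\sum_k w_{nk}a_k(t)$ and updates as follows:

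$$
x_n(t+1)=\begin{cases}(1-\alpha_n)x_n(t)+\alpha_n m_n(t)& \text{if } |m_n(t)-x_n(t)|\le\tau_n,\\ x_n(t)&\text{otherwise.}\end{cases}\tag{1}
$$

Here $\alpha_n,\tau_n\in(0,1)$. The model of [1] is the case of a common $\alpha$ and a common $\tau$. We write $\theta=(\mathbf W,(\alpha_n),(\tau_n))$ and define the herding probabilities

$$
h_0(\mathbf x)=\Pr\nolimits_{\mathbf x}(\mathbf x(t)\to\mathbf 0),\qquad h_1(\mathbf x)=\Pr\nolimits_{\mathbf x}(\mathbf x(t)\to\mathbf 1),\qquad h=h_0+h_1 .
$$

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *equivalent to the halting problem* if it is computable with an oracle for that problem, and an oracle for its approximations decides that problem.

**Theorem 1.** *Let $\alpha,\tau\in(0,1)$. There are an irreducible stochastic matrix $\mathbf W^*$ and a neighborhood $\mathcal U$ of $\theta^*=(\mathbf W^*,(\alpha),(\tau))$, taken among the parameters whose matrix has the same zero entries as $\mathbf W^*$, with the following property. For every rational $\theta\in\mathcal U$ and every rational $\mathbf x\in(0,1)^N$, each of $h_0(\mathbf x)$, $h_1(\mathbf x)$ and $h(\mathbf x)$ is equivalent to the halting problem.*

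The next theorem concerns the same network and does not require rational parameters.

**Theorem 2.** *There are a constant $c_0>0$ and an agent $n_0$ for which the following holds. For each $\varepsilon\in(0,1/2)$ there is an algorithm that assigns to every Turing machine $M$ two nonempty open boxes $Q_M,Q'_M\subset(0,1)^N$ such that, for all $\theta\in\mathcal U$:*

*(a) For $\mathbf x\in Q_M$, we have $h_0(\mathbf x),h_1(\mathbf x)\ge c_0$ if $M$ halts, and $h(\mathbf x)\le\varepsilon$ otherwise.*

*(b) Let $\mathbf x(0)\in Q'_M$. If $M$ does not halt, then with probability at least $1-\varepsilon$ agent $n_0$ always plays $0$. If $M$ halts, then with probability at least $1-\varepsilon$ she plays both actions infinitely often. In that case neither the laws of $\mathbf x(t)$ nor their time averages converge weakly.*

Thus, without bounded confidence a forecaster cannot name the herd but can quote its odds. With bounded confidence even the odds can be out of reach.

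The upper bound in Theorem 1 comes from the following lemma.

**Lemma 1.** *On any network with rational $\theta$, and for rational $\mathbf x$, each of $h_0(\mathbf x),h_1(\mathbf x),h(\mathbf x)$ is the supremum of a sequence of rationals that can be computed from $\mathbf x$.*

**Proof:** Let $g(\mathbf y)=\big(1-\sum_n y_n/(\alpha_n\tau_n)\big)_+$. If $g(\mathbf y)>0$, then $y_n<\tau_n$ for all $n$, so the beliefs equal $(1-\alpha_n)^ty_n$ for as long as everybody plays $0$. A union bound gives $h_0\ge g$, and therefore
$$h_0(\mathbf x)=\mathbb E\{h_0(\mathbf x(t))\}\ge\mathbb E\{g(\mathbf x(t))\}.$$
By Fatou's lemma, $\liminf_t\mathbb E\{g(\mathbf x(t))\}\ge h_0(\mathbf x)$. Each of these expectations is a finite rational sum. The argument for $h_1$ is symmetric, and the claim for $h$ follows. ∎

## 2. A society that computes

### 2.1 Camps and types of agents

Each agent is assigned to camp $0$ or camp $1$. She *fires* when her action differs from the label of her camp, and is *silent* otherwise. Her *intensity* $u_n$ is her probability of firing: $x_n$ in camp $0$ and $1-x_n$ in camp $1$.

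The intensities obey (1) too. The value observed is now the total weight of the neighbors in the same camp who fire, plus that of the neighbors in the other camp who are silent.

Fix an integer $K>2/\tau$ and let $\eta=\tau(1-\tau)/(100K)$. Choose $w_s$ within $\eta/10$ of $\tau+\eta$, and $w_t$ within $\eta/10$ of $2\eta$.

Each camp contains $K$ agents called *anchors*. Every agent, anchors included, spreads all the weight not specified below equally over the anchors of her own camp. The other agents are of four types. We describe their behavior while the anchors are silent.

* An **adder** puts small positive weights, of sum at most $\eta$, on a list of inputs in her own camp. At intensities below $2\eta$ she accepts every observation, so she is a linear filter of her inputs.
* A **relay** puts weight $\eta$ on a *data* agent in her own camp and $\tau+2\eta$ on a *gate* in the other camp. Her intensity stays at most $\eta$, and does not change when the gate is silent. When the gate fires, $u\leftarrow(1-\alpha)u+\alpha\eta\,\mathbf 1\{\text{data fires}\}$.
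* A **clock** is a relay without data. Her *depth* $d=-\log u$ grows by $\ell=-\log(1-\alpha)$ whenever her gate fires, and is otherwise constant.
* A **cell** puts weight $w_t$ on a *trigger* and $w_s$ on a *support*, both in her own camp. She is *on* if $u>\tau$.

A cell that is on ignores the observation $0$, so she stays on while her trigger is silent. A cell with $u<w_s-\tau$ ignores the observation $w_s$, so her support alone cannot raise her intensity. Since $w_t>w_s-\tau$, her trigger can lift her within reach of $w_s$. We call a cell *lit* if $|u-w_s|<\zeta$, where $\zeta\le\eta/10$ is fixed in Lemma 2. A lit cell is on. Since $w_s+\zeta-w_t<\tau$, repeated firing of her trigger alone turns her off.

We impose one more condition on $(w_s,w_t)$. A cell started at $0$ takes only the value $0$ and values $Pw_t+P'w_s$, where $0<P<1$ and $(P,P')$ ranges over a countable set determined by $\alpha$. We require that none of these values be at distance exactly $\tau$ from $0$, $w_t$, $w_s$ or $w_s+w_t$. This *no-tie condition* excludes only countably many lines.

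The inequalities between weights used above are strict. So the descriptions remain valid for $\theta$ near $\theta^*$, with each agent's own parameters. We keep the unperturbed $w_s$ in the definition of "lit", and take $\mathcal U$ so small that all support weights are within $\zeta/2$ of it.

### 2.2 The network

There are seven *slow* clocks: $Z_0$ in camp $0$, $Z_1$ in camp $1$, and five *markers* in camp $0$. The remaining clocks, introduced below, are called *fast*.

A *flowchart* is a finite directed graph with an initial node, one node *stop*, and other nodes of three kinds:

* *race*$(A,A')$, for distinct slow clocks $A,A'$ of camp $0$, with one outgoing arrow for each winner;
* *tick*$(A)$, for a marker $A$, with one outgoing arrow;
* *advance*, with one outgoing arrow.

The particular flowchart that we need is given in Section 2.3.

Replace each arrow by a directed path of $40$ edges. Add an *entry path* leading to the initial node and an *exit path* leaving *stop*, also of $40$ edges. The resulting graph $\Gamma$ has no undirected cycle shorter than $40$. Put the flowchart nodes in camp $1$ and alternate the camps along the paths. The last two vertices of the exit path are denoted by $f_0$ and $f_1$, and lie in camps $0$ and $1$ respectively.

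The two edges leaving *race*$(A,A')$ are *driven* by $A$ and $A'$. Every other edge is driven by $Z_\sigma$, where $\sigma$ is the camp of its head.

Some edges are *labelled* by clocks of the camp opposite to their head. After *tick*$(A)$, the 20th edge is labelled by $A$. After *advance*, the 20th edge is labelled by all clocks of camp $0$ except the markers, and the 21st by all clocks of camp $1$.

The network is wired as follows.

1. Each camp has a fast *refresh clock*.
2. Each vertex $j$ of $\Gamma$ is a cell and has three adders in its camp. The *beacon* $B_j$ has inputs $j$ and the refresh clock. The support $S_j$ has as inputs the cells two edges before $j$. The trigger $T_j$ has as inputs the last relays of the chains aimed at $j$.
3. Each directed path $(i,j,k,l)$ of $\Gamma$ has two chains, each lying in the camp of its target:
$$
\begin{aligned}
\text{set chain:}&\quad \text{clock driving }(k,l)\to\text{relay with gate }B_i\to\text{relay with gate }B_k\to T_l,\\
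\text{reset chain:}&\quad \text{a private fast clock}\to\text{relay with gate }B_l\to T_i .
\end{aligned}
$$
4. The gate of a clock $A$ is an adder $G_A$. Her inputs are the last relays of the set chains whose edge $(k,l)$ is labelled by $A$.
5. An adder $G_*$ of camp $1$ has as inputs $f_1$ and all cells of camp $1$ off the exit path. A relay $R_*$ of camp $0$ has data $f_0$ and gate $G_*$. The anchors of camp $0$ put weight $\eta$ on $R_*$, and those of camp $1$ put weight $\eta$ on $f_1$.

All inputs of adders have the same small weight $\eta'$, except that the gates of fast clocks use $0.8\eta'$. This defines $\mathbf W^*$.

The matrix is irreducible. Everybody listens to the anchors of her camp. Through $R_*$, $G_*$, $f_1$, the set chains and the supports, the anchors of either camp listen indirectly to all cells. Every agent in items 1–4 is heard, directly or indirectly, by some cell.

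The position in the flowchart is held by three consecutive lit cells. An adder is *live* if one of her inputs is a cell that is on. A state is **ready** at a path $(i,j,k)$, for the scale $D$, if $i,j,k$ are lit, the live adders have $u<2\eta$, and all other agents except the clocks have $u<e^{-3D}$. We also need

$$
|d_A-D|\le0.01D\ \text{ for slow }A,\qquad |d_A-0.8D|\le 0.01D\ \text{ for fast }A.\tag{2}
$$

From such a state, a slow clock eventually lights a successor $l$ of $k$. A fast clock then turns $i$ off before any slow clock fires again. The next lemma makes this precise.

From now on $c,C$ denote positive constants that depend on the network, but not on $D$, the state or $\theta\in\mathcal U$. The symbol $\asymp$ means equality up to such constant factors.

**Lemma 2.** *If $\zeta$ and $\mathcal U$ are small enough, there is $\mu>0$ such that the following holds for all large $D$. Suppose that the state is ready at $(i,j,k)$ and satisfies (2).*

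*If $k\neq f_0$, there are a stopping time, which ends the* step, *and an event $E$ determined by that time. We have $\Pr(E^c)\le e^{-cD}$ if the edge leaving $k$ is labelled, and $\Pr(E^c)\le e^{-D/20}$ otherwise. Conditionally on $E$:*

*(i) The step lasts between $e^{0.7D}$ and $e^{1.1D}$ rounds. Throughout it, $k$ is lit, and the anchors and the cells at distance more than $5$ from $k$ stay below $e^{-3D}$ and are silent. It ends in a state ready at $(j,k,l)$ for a successor $l$ of $k$. This holds for the scale $D$, and also for $D+\mu$ if $l$ is off the exit path.*

*(ii) If $k$ is race$(A,A')$, then $A$ wins, meaning that it drives $(k,l)$, with probability $\asymp\min\{1,e^{d_{A'}-d_A}\}$.*

*(iii) Only the clocks labelling $(k,l)$ change depth. The increment $\Delta\ge0$ of each satisfies $\Pr(\Delta\ge c)\ge c$ and $\Pr(\Delta>s)\le Ce^{-cs}$. In an advance, the mean of $\Delta$ is within $0.001\mu$ of $\mu$ for $Z_0,Z_1$, and within $0.001\mu$ of $0.8\mu$ for fast clocks.*

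*If $k=f_0$, then with probability at least $c$ the society reaches a state in which $f_0,f_1$ have intensity at least $c$ and all intensities are at most $\tau+4\eta$.*

The proof is in the Appendix. We say that a step *succeeds* if $E$ occurs.

### 2.3 Arithmetic with beliefs

Starting from a large $D_0$, we take the scale after $r$ advances to be $D=D_0+\mu r$. Consider the bounds

$$
|d_{Z_\sigma}-D|\le0.003D\quad(\sigma=0,1),\qquad |d_A-0.8D|\le0.003D\ \text{ for fast }A.\tag{3}
$$

Suppose that they hold initially with $0.001$ in place of $0.003$. Run the steps, each conditioned on success, and stop if (2) fails. By Lemma 2(iii) and Bernstein's inequality for martingale differences with exponential tails, the probability that (3) ever fails is at most
$$\sum_r Ce^{-c(D_0+\mu r)}\le Ce^{-cD_0}.$$
We make all the estimates below in this conditioned process, stopped also when (3) fails. It can be coupled with the true process until the first unsuccessful step, whose probability we add at the end.

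At any time four markers are in use and the fifth is *free*. We order the four by depth, from the *bottom* (smallest depth) to the *top*. The three *gaps* between consecutive depths hold the data. We use two routines.

**Compare** two gaps. Alternately race the two ends of one gap and the two ends of the other. Declare smaller the first gap whose deeper end wins.

**Extend$(q)$**, for $q\in\{1,2,8,32\}$. Let $Y$ be the free marker.

1. Race $Y$ against the top marker, and tick $Y$ if it wins. Then race the two ends of the bottom gap $q$ times. If the deeper end wins all $q$ races, go on. Otherwise repeat this loop.
2. Race $Z_0$ against $Y$. If $Z_0$ wins, advance and repeat. Otherwise finish.

Afterwards $Y$ is the top marker and the old bottom marker is free. The purpose is to remove the bottom gap and place $q$ times its value on top.

Let $v$ and $V$ be the smallest and largest gaps, and let $X$ be the top depth. A ready state is *regular* if

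$$
V\le v^3,\qquad V\le10^{-4}D,\qquad X-5V\le d_Y\le X,\qquad |d_{Z_0}-X|\le v/2 .
$$

**Lemma 3.** *Start a routine in a regular state with $v$ large. Outside an event of probability $e^{-c\sqrt v}$, either (3) fails or all of the following hold. The routine takes at most $e^{D/100}$ steps, which all succeed, and (2) holds throughout. Compare is correct if the two gaps differ by at least $v/2$. Extend$(q)$ creates a gap within $3\sqrt v$ of $q$ times the bottom gap, and leaves $d_{Z_0}$ within $2\sqrt v$ of the new top depth.*

**Proof:** Put $s=\sqrt v$. We discard a bounded number of events of probability at most $CVe^{-cs}$, which is allowed because $V\le v^3$.

In Compare, the deeper end of a gap $g$ wins with probability $\asymp e^{-g}$. Hence the routine ends within $e^{V+s}$ passes. If the gaps differ by at least $v/2$, it errs with probability at most $Ce^{-v/2}$.

In Extend, let $g$ be $q$ times the bottom gap and let $y=d_Y-X$. Each pass ends the first loop with probability $\asymp e^{-g}$, so the number of passes lies between $e^{g-s}$ and $e^{g+s}$.

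While $y<g-2s$, each pass raises $y$ by at least $c$ with probability at least $ce^{-g+2s}$. At most $CV$ such raises are needed to reach $g-2s$. Comparison with a binomial variable of mean $ce^{s}$ shows that the loop cannot last $e^{g-s}$ passes without them, except with probability $\exp(-ce^s)$. So the final $y$ is at least $g-2s$.

The expected number of ticks begun with $y\le g+2s$ is at most $CV$. So we may assume that none of them raises $y$ by more than $s$. Once $y>g+2s$, the probability of another tick within $e^{g+s}$ passes is at most $Ce^{-s}$. So the final $y$ is at most $g+3s$.

In the second loop, the expected number of advances begun with $d_{Z_0}\le d_Y+s$ is at most $CV$. Again we may assume that none raises $d_{Z_0}$ by more than $s$. While $d_{Z_0}<d_Y-s$, each pass ends the loop with probability at most $Ce^{-s}$. Once $d_{Z_0}>d_Y+s$, the next pass ends it with probability at least $1-Ce^{-s}$. Thus $|d_{Z_0}-d_Y|\le2s$ at the end.

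On these events every marker stays within $40V\le0.004D$ of $d_{Z_0}$, so (3) implies (2). The number of steps is at most $Ce^{32V+s}\le e^{D/100}$, and the expected number of labelled steps is at most $CV$. By Lemma 2, the probability of an unsuccessful step is at most $e^{D/100-D/20}+CVe^{-cD}$. ∎

A *two-counter program* has finitely many instructions acting on nonnegative integers $z_1,z_2$. An instruction increments a counter, or tests it for zero and decrements it if it is positive, or leaves the counters alone. It then jumps to an instruction that may depend on the test.

Minsky [13] proved that every Turing machine is simulated by such a program, with a computable encoding of the input. Apply this to a universal machine with one extra input bit that selects its final state. We obtain a fixed program with two exits, and computable inputs $z(M)$ and $z'(M)$. If $M$ halts, the program started at $(z(M),0)$ takes the first exit, and started at $(z'(M),0)$ it takes the second. If $M$ does not halt, it runs forever in both cases.

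We connect the first exit to *stop*. We connect the second to an endless loop of two instructions $I_1,I_2$ that leave the counters alone.

After $\kappa$ instructions, the counters are represented by the *nominal gaps*, listed from the bottom,

$$
v_0\,8^\kappa\,(2,\ 4^{z_1},\ 4^{z_2}).\tag{4}
$$

A counter is zero exactly when its gap is smaller than the bottom gap, so Compare performs the tests. After its test, if it has one, an instruction calls Extend $3\cdot10^6$ times.

* The first three multipliers are $8,q_1,q_2$. Here $q_i$ is $2$, $8$ or $32$ according as $z_i$ is decremented, kept or incremented.
* All the other multipliers are $1$. These calls make $D$ large compared with the gaps.

The number of calls is divisible by $3$ and by $5$, so gaps and markers return to their roles. This completes the flowchart, and hence the network.

For an input $z$ and an integer $v_0\ge4^z$, let $D_0=2\cdot10^6\,v_04^z$. Let $Q(z,v_0)\subset(0,1)^N$ be the open box of states that are ready at the first three vertices of the entry path, for the scale $D_0$, and whose depths differ by less than $\sqrt{v_0}$ from the following targets:

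* $D_0$ for $Z_0$, $Z_1$ and the top marker, and $0.8D_0$ for the fast clocks;
* for the other markers in use, the depths given by (4) with $\kappa=0$ and counters $(z,0)$;
* for the free marker, the target of the bottom marker.

**Theorem 3.** *For every $\varepsilon>0$ there is $v(\varepsilon)$ with the following property. Let $v_0\ge\max\{v(\varepsilon),4^z\}$, $\theta\in\mathcal U$ and $\mathbf x(0)\in Q(z,v_0)$. Then with probability at least $1-\varepsilon$ the lit cells follow the run of the program from $(z,0)$, forever or until they reach $f_0$. Moreover, on this event all steps succeed, (2), (3) and the conclusions of Lemma 3 hold throughout, and the gaps stay within $1\%$ of their nominal values.*

**Proof:** We use induction over the routines. During the instruction that follows the first $\kappa$, the nominal gaps lie between $v_08^\kappa$ and $64v_08^\kappa4^{z+\kappa}\le64(v_08^\kappa)^2$. Hence $V\le v^3$ for large $v_0$.

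By Lemma 3, a call of Extend multiplies the ratio of a gap to its nominal value by a factor within $3/\sqrt v$ of $1$. These deviations sum to at most $Cv_0^{-1/2}$ over the whole run. So the gaps stay within $1\%$ of their nominal values, and the gaps compared in a test differ by at least $v/2$.

At the start of each instruction $D\ge5\cdot10^5V$. This is true initially. It is true later because the previous instruction placed $10^6$ copies of each current gap on top, and $D$ is within $1\%$ of the top depth. During one instruction $V$ grows by a factor of at most $33$, so $V\le10^{-4}D$ throughout. The last two conditions of regularity follow from Lemma 3.

The total probability of error is therefore at most
$$Ce^{-cD_0}+C\sum_{\kappa\ge0}\exp\big(-c\sqrt{v_08^\kappa}\big),$$
which tends to $0$ as $v_0\to\infty$, uniformly in $z$. ∎

## 3. From computation to herding

Once the anchors begin to fire, they can lead every agent across the whole interval $[0,1]$. The following sequence of actions does this.

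For each agent choose the coordinate $y_n=x_n$ or $y_n=1-x_n$. Suppose that there are action profiles, indexed by $b\in\{0,1\}$ and $s\in\{0,1/K,\dots,1\}$, under which agent $n$ observes $\lambda_nb+\nu_ns$ in that coordinate at $\theta^*$, where

$$
0\le\lambda_n\le\tau+4\eta,\qquad \nu_n\ge1-\tau-4\eta,\qquad \lambda_n+\nu_n\ge1-4\eta.\tag{5}
$$

A *sweep* plays the profiles
$$(1,1),\ (1,1-1/K),\ \dots,\ (1,0),\ (0,1/K),\ (0,0)$$
in this order, each for many rounds.

**Lemma 4.** *If $\mathcal U$ is small enough, then for every $\delta>0$ there is a sweep that brings all $y_n$ below $\delta$, from every initial state and for every $\theta\in\mathcal U$.*

**Proof:** The observed values start above $1-\tau$ and end at exactly $0$. Consecutive values differ by at most $1/K<\tau/2$, except when $b$ changes. There the decrease is $\lambda_n-\nu_n/K$, which lies in $(-\tau/2,\tau-\eta)$ by the choice of $\eta$. These facts persist near $\theta^*$.

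So every agent accepts some value in the list. If it is held long enough, she comes close enough to it to accept the next one, and so on down to $0$. ∎

**Lemma 5.** *From any state as in the last sentence of Lemma 2, $h_0\ge c$ and $h_1\ge c$.*

**Proof:** In one round, $u_n$ and $1-u_n$ are each multiplied by at least $1-\alpha_n$. An agent who observes a value $m\in(0,\tau_n]$ ends the round with intensity at least $\min\{\alpha_nm,(1-\alpha_n)\tau_n\}$.

Consider five rounds in which exactly the following agents fire. By the preceding observations, the agents named second in each item then have intensity at least $c$.

1. The cell $f_1$. This reaches $G_*$ and the anchors of camp $1$.
2. The agents $f_0$ and $G_*$. This reaches $R_*$.
3. The relay $R_*$. This reaches the anchors of camp $0$.
4. One anchor of each camp. This reaches all adders and cells.
5. One anchor of each camp and all gates. This reaches all relays and clocks.

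These rounds have probability at least $c$ and leave all beliefs in $[c,1-c]$. Every prescribed sequence of profiles of bounded length then has probability at least $c$.

Let the profile $(b,s)$ make a fraction $s$ of the anchors of each camp play $1$, and all other agents except the anchors play $b$. The remaining anchors play $0$. Then (5) holds with $y_n=x_n$. A sweep leads to a state with $g\ge1/2$, where $g\le h_0$ is the function in Lemma 1. Exchanging the two actions gives the bound for $h_1$. ∎

**Proof of Theorem 2:** Let $Q_M$ and $Q'_M$ be rational boxes inside $Q(z(M),v_0)$ and $Q(z'(M),v_0)$, with $v_0$ as in Theorem 3 for both inputs. Let $n_0$ be a cell of camp $0$ near the middle of the path from $I_1$ to $I_2$. We work on the event of Theorem 3.

If $M$ does not halt, the anchors of the two camps stay forever near opposite ends of $[0,1]$, so there is no herding. Also $n_0$ is always silent, by Lemma 2(i).

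If $M$ halts and $\mathbf x(0)\in Q_M$, the lit cells reach $f_0$. This has probability at least $1/2$, so Lemmas 2 and 5 complete (a), with $c_0$ independent of $M$ and $\varepsilon$.

If $M$ halts and $\mathbf x(0)\in Q_M'$, then $n_0$ is lit infinitely often. By the conditional Borel–Cantelli lemma she plays both actions infinitely often.

It remains to study the laws in this last case. Let $\bar X_\kappa$ be the nominal top depth after $\kappa$ instructions, that is, $D_0$ plus the nominal values of the gaps created so far. It is deterministic, and $\bar X_{\kappa+1}/\bar X_\kappa\to8$. After $\kappa$ instructions, $D$ is within $2\%$ of $\bar X_\kappa$.

By Lemmas 2 and 3, for large $\kappa$ the next instruction begins before time $e^{1.2\bar X_\kappa}$. The last step inside it takes more than $e^{5\bar X_\kappa}$ rounds. So this instruction is being executed at all times in $[e^{2\bar X_\kappa},e^{4\bar X_\kappa}]$. Define the continuous function

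$$
F=\min\Big\{1,\ \frac2\eta\sum_j(u_j-\tau)_+\Big\},
$$

where $j$ ranges over the flowchart nodes of $I_1$ and the vertices of the paths internal to $I_1$. By Lemma 2(i), on these time intervals $F$ is alternately $1$ and $0$. Hence $\mathbb E\{F\}$ is alternately at least $1-\varepsilon$ and at most $\varepsilon$. The ratio of the endpoints of the intervals tends to infinity, so the time averages of $\mathbb E\{F\}$ do not converge either. ∎

To pass from these boxes to all initial beliefs, we show that the society can stumble into any input by chance.

**Lemma 6.** *Let $\mathbf x\in(0,1)^N$ and let $z$ be any input. For all large $v_0$, some finite sequence of actions of positive probability leads from $\mathbf x$ into $Q(z,v_0)$.*

**Proof:** The beliefs remain in $(0,1)$, so every finite sequence of actions has positive probability.

First we sweep in the coordinates $y_n=u_n$. In the profile $(b,s)$ a fraction $s$ of the anchors of each camp fires. Among the other agents, exactly the supports fire if $b=1$, and exactly the gates fire if $b=0$. Then (5) holds, with $\lambda_n=w_s$ for cells, $\lambda_n=\tau+2\eta$ for relays and clocks, and $\lambda_n=0$ otherwise. So we can bring all intensities below $\eta/2$.

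Next, let only the triggers of the first three cells fire, until these cells exceed $w_s-\tau$. Then let only their supports fire, until they are lit.

For large $v_0$, every clock is now short of its target depth. For each clock in turn, let only her gate fire, until her depth is in the required range. Finally, let only the beacons and $G_*$ fire for many rounds. The clocks and the three lit cells do not move, while all other intensities tend to $0$. ∎

**Proof of Theorem 1:** Let $H$ be $h_0$, $h_1$ or $h$. By Lemma 1, an oracle for the halting problem computes $H(\mathbf x)$.

Conversely, suppose that we can approximate $H(\mathbf x)$, and let $M$ be given. Take $\varepsilon=c_0/3$. Search for an integer $v_0\ge\max\{v(\varepsilon),4^{z(M)}\}$ and a sequence of actions $\omega_0$ leading from $\mathbf x$ into $Q(z(M),v_0)$. Membership in this open box can be verified in finite time, so by Lemma 6 a dovetailed search terminates.

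For each sequence $\omega$ of the same length as $\omega_0$, let $p_\omega>0$ be its probability and $\mathbf x_\omega$ the resulting state. These are rational and can be computed. The Markov property gives

$$
p_{\omega_0}H(\mathbf x_{\omega_0})=H(\mathbf x)-\sum_{\omega\ne\omega_0}p_\omega H(\mathbf x_\omega).
$$

Lemma 1 approximates every $H(\mathbf x_\omega)$ from below. The identity therefore approximates $H(\mathbf x_{\omega_0})$ from above as well, so this number can be computed to any accuracy. By the proof of Theorem 2(a), it is at least $c_0$ if $M$ halts and at most $c_0/3$ otherwise. This decides whether $M$ halts. ∎

## 4. The four node example

Leshem and Scaglione [1] proposed a network of four agents, with $\tau=1/4$, as an example without convergence in distribution. In it $x_1=0$ and $x_4=1$ never change. The other two beliefs satisfy $x_2\in[1/4,1/2]$ and $x_3\in[1/2,3/4]$, and the observations are

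$$m_2=\tfrac14+\tfrac14a_3,\qquad m_3=\tfrac12+\tfrac14a_2 .$$

Every observation is therefore accepted. Couple two copies so that the actions of agent $n$ differ with probability $|x_n-x_n'|$. In each round the expectation of $|x_2-x_2'|+|x_3-x_3'|$ is multiplied by at most $1-3\alpha/4$. The evolution of the law is thus a contraction in the Wasserstein distance, and the law converges.

The sample paths do fluctuate forever, as observed in [1]. The stronger phenomenon asserted there is supplied by Theorem 2(b).

## 5. Conclusions

We have shown that bounded confidence turns the random actions model from one with an explicit herding probability into one where this probability can be uncomputable. On the directed network that we built, this holds for every rational interior initial state and all rational parameters in an open set. The randomness of the actions is what makes the construction work, since it lets agents read arbitrarily small doubts without any precisely tuned parameter.

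Two questions remain open. One is whether the same can happen when every link is reciprocal. The other is whether the long-run behavior becomes computable when each agent plays each action with at least some fixed positive probability. Our construction does not apply in either case.

## 6. Appendix

### Proof of Lemma 2

Assume first that $k\ne f_0$. An agent other than a clock is *quiet* if $u<e^{-3D}$. A state is *calm* if the following hold.

* The cells that are on are $\{i,j,k\}$, $\{i,j,k,l\}$ or $\{j,k,l\}$, for a successor $l$ of $k$. They are lit, except that in the second case we only require $\tau<u_i<w_s+\zeta$ of $i$.
* The live adders have $u<2\eta$, and all remaining agents other than clocks are quiet.
* The bounds (2) hold with $0.02$ in place of $0.01$.

Let $L=\lceil D^2\rceil$. An *episode* starts in a calm state and ends $L$ rounds after the next firing of a clock. That clock is its *source*.

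We analyze a modified process in which three kinds of firings are suppressed: those of quiet agents, those of clocks in the first $L$ rounds of an episode, and any further firing of a clock together with or after the source. If several clocks fire first, one of them is chosen uniformly as the source.

An episode has mean length at most $Ce^{0.82D}$. So the probability that anything is suppressed in it is at most
$$CLe^{-0.78D}+Ce^{0.82D-3D}\le e^{-0.7D}.$$
The event $E$ will require that nothing is suppressed, so the two processes agree on $E$.

In the modified process the source is $A$ with probability $\asymp u_A/\sum_{A'}u_{A'}$, where the sum is over all clocks. The identity of the source and its firing time are independent of the firings of the agents other than clocks up to that time.

We repeatedly use the following fact. While a cell is on, she fires with probability greater than $\tau$, and this gives her adders intensity at least $c$. Also, all intensities are at most $\tau+4\eta<1$. So, starting one round ahead, any bounded pattern of firings and silences of live adders has conditional probability at least $c$.

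**1. Which agents are excited.** An intensity can increase only when an input in the agent's own camp fires. A support alone keeps a quiet cell quiet and a lit cell lit. Hence nothing leaves the calm state before the source fires. Afterwards only agents in the camp of the source can be *excited*, that is, disturbed by a chain of firings starting from it. Their gates lie in the other camp, so a relay can be excited only if her gate is live.

A reset chain can pass a firing only if its target is three edges before a cell that is on. Since $\Gamma$ has no short cycles, the support of such a target is not live. For the same reason, the target is itself on only if it is $i$ and $l$ is on.

When the cells that are on are $i,j,k$, the only set chains with both gates live are those extending $(i,j,k)$. They have different clocks, and their targets have live supports. We will use slow sources only in this situation.

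Thus at most one trigger is excited in an episode. The excitation spreads along the acyclic list

$$
\text{source}\to\text{relays}\to\text{trigger and gates }G_A\to\text{target cell}\to\text{adders with that cell as input},
$$

or from a refresh clock to the beacons. It goes no further, because gates only cause decay in the other camp, and supports alone change no cell from off to on or from on to off.

The relay $R_*$ is never excited. Indeed, $f_1$ stays quiet, and $f_0$ can fire only when all cells that fire are far along the exit path, in which case $G_*$ is quiet. So the anchors stay quiet. Every target is within distance $5$ of $k$.

**2. The excitation dies out.** Consider an agent in the list after the excitation of her inputs has ceased.

An adder that is not live decays by the factor $1-\alpha$ in every round. A relay with a live gate decays geometrically in expectation. A target without a live support either remains on, with constant intensity, or decays in every round.

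For a target with a live support there are three ranges. While $w_s-\tau\le u\le\tau$, she leaves this range within $C$ rounds with probability at least $c$. Below it, she decays whenever her support is silent and never rises. Above it, she stays on and approaches her support weight geometrically in expectation.

Divide $s$ rounds into equal periods, one for each level of the list, and apply these observations in turn with Markov's inequality. Except with probability $Ce^{-cs}$, the following holds $s$ rounds after the source fired. Whether the target ends on or off is decided. Every excited agent, apart from a target that ends on and the live adders, has intensity at most $Ce^{-cs}$ and does not fire again in the episode.

Take $s=L$. Except with probability $Ce^{-cL}$, and provided the depths remain in range, the episode ends in a calm state with these agents below $e^{-4D}$. The same bound shows that the number of firings of a relay, or of a gate $G_A$, in one episode has an exponential tail.

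**3. Each attempt works with probability at least $c$.** Suppose that the source heads a chain whose gates are live. With probability at least $c$, the first gate fires together with the source, and the firing is passed along the chain. The trigger can then fire for any fixed number of consecutive rounds, with the support silent, again with probability at least $c$.

For a reset chain aimed at $i$, this brings $u_i$ below $\tau$, and $i$ ends off. For a set chain it lifts the target above $w_s-\tau$. A bounded run of firings of the support alone then turns her on. With probability at least $c$ the relays and the trigger decay without firing again, so she ends lit.

Similarly, when the source is a refresh clock, each beacon of its camp fires with probability at least $c$.

**4. The step.** The first phase lasts until an episode ends with a successor $l$ on. Each episode achieves this with probability at least $ce^{-1.02D+0.78D}=ce^{-0.24D}$. So the phase has at most $e^{0.25D}$ episodes, except with probability $\exp(-ce^{0.01D})$.

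The second phase consists of the next $\lceil e^{0.06D}\rceil$ episodes, and the step ends with it. Each of them has a slow source with probability at most $Ce^{-0.16D}$. So, except with probability $Ce^{-0.1D}$, all their sources are fast. Each given fast clock is the source of an episode with probability at least $ce^{-0.04D}$. By part 3, except with probability $C\exp(-ce^{0.01D})$, the cell $i$ is turned off and every beacon fires at least $e^{0.01D}$ times.

Consequently every relay gated by a beacon ends below $e^{-4D}$. This follows from part 2 if she was excited, and from the repeated decay otherwise. The anchors, the cells that are off and the adders that are not live also end below $e^{-4D}$, by geometric decay. So does $R_*$ if $l$ is off the exit path, since $G_*$ is then live. In any case the intensity of $R_*$ does not increase.

Except with probability $Ce^{-0.08D}$, the first episode lasts at least $e^{0.7D}$ rounds and no episode lasts more than $e^{0.83D}$ rounds.

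Depths change only in the first phase, and only if the edge is labelled. Call an episode whose source drives this edge an *attempt*. The number of attempts is dominated by a geometric variable. By part 2, the total increment $\Delta$ of each depth has an exponential tail. By the argument of part 3, $\Pr(\Delta\ge c)\ge c$. In particular the depths remain in the calm range, except with probability $e^{-cD}$.

Let $E$ be the event that nothing is suppressed and none of these exceptions occurs. Summing their probabilities gives the bounds on $\Pr(E^c)$. This proves (i), and (iii) apart from the means.

In a race the depths are constant. By part 3, each episode of the first phase is won by $A$ with conditional probability $\asymp u_A/\sum_{A''}u_{A''}$, and likewise for $A'$. So $A$ wins with probability $\asymp u_A/(u_A+u_{A'})$. This is at least $ce^{-0.02D}$, which is much larger than $\Pr(E^c)$. Hence the estimate survives conditioning on $E$, and (ii) follows.

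**5. The mean increments.** The labelled edges of an advance lie in the middle of a path. So the agents involved in an attempt are wired identically for all these edges, in either camp. They are the three lit cells, the adders $B_i,B_k,S_l$, the two relays, the trigger $T_l$ and the cell $l$.

Define an *ideal attempt* at $\theta^*$ as follows. The three cells fire independently with probability $w_s$ in every round, and the three adders are stationary. The relays, the trigger and $l$ start at intensity $0$, and the source fires once. Let $p>0$ be the probability that $l$ ends on. Let $\beta\in(0,\infty)$ be the expected number of firings of the second relay.

In a real attempt the three adders have been filtering lit cells for at least $L$ rounds, and they forget their initial values geometrically. Let $D\to\infty$, $\zeta\to0$ and $\theta\to\theta^*$. Then the law of the firings in any fixed number of rounds converges to the ideal law, uniformly in the calm starting state. Indeed, the only acceptance tests that could create a discontinuity are those of the cell $l$, and the no-tie condition rules this out.

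By the uniform exponential tails of part 2, the conditional success probability of each attempt tends to $p$, and the conditional mean number of firings of the second relay tends to $\beta$. Summing over the attempts, this relay fires $(1+o(1))\beta/p$ times on average during the step.

One firing of an input of weight $\eta'$ adds $\alpha\eta'(1-\alpha)^t$ to the intensity of an adder $t+1$ rounds later. It thus causes $\eta'$ firings on average. Each firing of $G_A$ adds $\ell$ to the depth of $A$. Put

$$
\mu=\ell\,\eta'\,\beta/p .
$$

The mean increment is $(1+o(1))\mu$ for $Z_0$ and $Z_1$, and $(0.8+o(1))\mu$ for the fast clocks. Suppression and conditioning on $E$ change these means by $o(1)$, because of the exponential tails. Taking $\zeta$ and $\mathcal U$ small and $D$ large proves (iii).

**6. The last step.** Let $k=f_0$. Parts 1 and 2 apply until the first firing of $Z_1$, because $f_1$ stays quiet until then. As in part 4, with probability $1-o(1)$ this firing comes within $e^{0.25D}$ episodes, with nothing suppressed. As in part 3, with probability at least $c$ it is passed along the set chain in a bounded number of rounds and raises $f_1$ to intensity at least $c$, while the anchors stay silent. At that moment $f_0$ is lit and all intensities are at most $\tau+4\eta$. ∎
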